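\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of Tuna's practical synchronization theorem
for Lienard oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Tuna concerns identical Lienard oscillators with linear
restoring force, coupled by locally Lipschitz sign-preserving functions
over a directed graph that has a spanning tree. If the initial states lie
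in a given compact convex set that misses the origin, then at high enough
frequency the oscillators synchronize to any prescribed accuracy, at a
magnitude determined by the damping alone. We give a short, self-contained
proof of the full theorem. It rests on the observation that every disk
orthogonal to the circle of equilibria of the average oscillator traps the
average array. The smallest such disk containing the states shrinks
strictly, which settles phase and magnitude in one step and without an
invariance principle. The same argument yields Tuna's companion result for
harmonic oscillators.
\end{abstract}

\section{Introduction}

When the coupling in a network is nonlinear and unidirectional, a natural
route to synchronization is to look for sets that the states cannot leave.
Convex invariant sets are classical for reaction--diffusion systems
\cite{weinberger75,chueh77}, and they are a standard tool for agreement
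problems in Euclidean space \cite{moreau05,lin07,thunberg13} and on
spheres \cite{thunberg18}. Tuna combined arguments of this kind with
averaging, first for harmonic oscillators \cite{tuna09} and then for
Lienard oscillators \cite{tuna10}.

Our subject is the main theorem of the latter paper
\cite[Thm.~5]{tuna10}. It deals with identical oscillators that have a
linear restoring force, damping of Lienard type, and locally Lipschitz
sign-preserving coupling. Roughly, it makes two assertions about a
magnitude $\rho$ that depends only on the damping. First, from any bounded
set of initial states, all magnitudes eventually fall below $\rho+\delta$.
Second, if the graph has a directed spanning tree and the initial states
lie in a compact convex set that misses the origin, then the array
eventually stays within $\delta$ of the synchronized states of magnitude
$\rho$. Both assertions come with a stability statement, and both require
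the frequency to exceed a threshold that depends on $\delta>0$ and on the
set of initial states. Theorem~\ref{thm:main} below is the precise form.

The only earlier proof of this theorem that we know is the original one.
It confines the average array to a wedge and treats phase and magnitude in
turn. The angle of the wedge is shown to vanish by an invariance principle
and an induction on the number of oscillators on one of its sides. A second
invariance argument, on the limiting ray, gives the magnitude. Two separate
arguments then lead back to the original array, one of them an extension of
a theorem of \cite{teel99} to compact attractors. Recent half-plane results
for Stuart--Landau oscillators with linear undirected coupling
\cite{millan25,chen26}, which also give exponential rates, likewise handle
phase and magnitude separately.

We replace the wedge by a {\em disk that meets the circle of radius $\rho$
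at right angles}. On the boundary of such a disk the averaged damping and
the averaged coupling never point outward. Because a disk is strictly
convex, an oscillator can be on the boundary at a positive time only if it
coincides with the root of the graph. The states therefore touch the
boundary in at most one point, and a smaller disk of the same kind contains
them. This gives a single Lyapunov function that decreases strictly, so no
limit set has to be examined. One lemma then carries both assertions, and
the result on harmonic oscillators, back to the original array.

The rotating frame (Section~\ref{sec:coc}), the form of the average array,
and the use of the largest magnitude for the first assertion are taken from
\cite{tuna10}. Our Lemma~\ref{lem:disk} is a network version of the maximum
principle for convex sets \cite{weinberger75,lin07}. The return to the
original array (Section~\ref{sec:sync}) joins the classical averaging
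estimate \cite[Thm.~2.8.1]{sanders07} to a sampling argument in the manner
of \cite{aeyels98,moreau00,tuna10}. What we add is the choice of disks and
the resulting Lyapunov function (Section~\ref{sec:average}). Everything is
proved here from Gronwall's inequality and the basic theorems on existence,
uniqueness, and continuous dependence of solutions.

\section{Preliminaries}\label{sec:pre}

We write $v\cdot w$ for the inner product, $|v|$ for the Euclidean norm,
and $|v|_{\setS}$ for the distance from $v$ to a closed set $\setS$. The
quotient $v/|v|$ is read as zero when $v=0$. For a real number $s$ we put
$s^{+}:=\max\{s,0\}$. Angle brackets $\av{\,\cdot\,}$ denote the mean over
$\varphi\in[0,2\pi]$. Disks are closed and have positive radius. A point
$x\in\Real^{2m}$ is regarded as a list of $m$ points $x_{i}\in\Real^{2}$.

By an {\em interconnection} we mean a family of locally Lipschitz functions
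$\gamma_{ij}:\Real\to\Real$, indexed by distinct $i,j\in\{1,\ldots,m\}$,
each of which satisfies
\begin{itemize}
\item[\bf (G)] either $\gamma_{ij}\equiv 0$, or $s\gamma_{ij}(s)>0$ for all
$s\neq 0$.
\end{itemize}
Conditions (G1) and (G2) of \cite{tuna10} imply (G). The pair $(i,j)$ is an
{\em edge} if $\gamma_{ij}\not\equiv 0$. Node $j$ is {\em reachable} from
$i$ if $j=i$ or a directed path of edges leads from $i$ to $j$. The
interconnection is {\em connected} if it has a {\em root}, that is, a node
reachable from every node.

Given an autonomous system with solutions $\eta(\cdot)$, we say that a
function $V$ {\em drops at level $a$} if every solution with
$V(\eta(0))\leq a$ exists for all $t\geq 0$ and satisfies
\[
V(\eta(t))<a\qquad\forall t>0\,.
\]

\section{Problem statement}\label{sec:ps}

The array studied in \cite{tuna10} is
\begin{equation}\label{eqn:array}
\dot q_{i}=\omega p_{i}\,,\qquad
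\dot p_{i}=-\omega q_{i}-f(q_{i})p_{i}
+\sum_{j\neq i}\gamma_{ij}(p_{j}-p_{i})\,,
\end{equation}
for $i=1,\ldots,m$, with states $\xi_{i}=(q_{i},p_{i})$, frequency
$\omega>0$, and interconnection $\{\gamma_{ij}\}$. The damping
$f:\Real\to\Real$ is locally Lipschitz. With $F(s):=\int_{0}^{s}f$, the
Lienard conditions are as follows.
\begin{itemize}
\item[\bf (L1)] $f(-s)=f(s)$ for all $s$.
\item[\bf (L2)] There is $s_{0}>0$ such that $F<0$ on $(0,s_{0})$, while on
$(s_{0},\infty)$ the function $F$ is positive and nondecreasing and tends
to infinity.
\end{itemize}
They are assumed everywhere except in Section~\ref{sec:harmonic}. Our task
is to show, for large $\omega$, that the magnitudes $|\xi_{i}|$ are
eventually almost bounded by a constant $\rho$, and that a connected array
started on one side of a line through the origin almost synchronizes at
that magnitude.

\section{Change of coordinates}\label{sec:coc}

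Let $u(\varphi):=(\cos\varphi,\sin\varphi)$, so that
$u'(\varphi)=u(\varphi+\pi/2)$ and $u''=-u$. Set
$x_{i}:=q_{i}u(\omega t)+p_{i}u'(\omega t)$. Then
$\dot x_{i}=(\dot p_{i}+\omega q_{i})u'(\omega t)$, and \eqref{eqn:array}
becomes
\begin{equation}\label{eqn:rot}
\dot x=g(x,\omega t)\,,
\end{equation}
where, with $u$ and $u'$ evaluated at $\varphi$,
\[
g_{i}(x,\varphi):=-f(u\cdot x_{i})(u'\cdot x_{i})\,u'
+\sum_{j\neq i}\gamma_{ij}\big(u'\cdot(x_{j}-x_{i})\big)\,u'\,.
\]
The map $g$ is locally Lipschitz and $2\pi$-periodic in $\varphi$. Each
$x_{i}$ is $\xi_{i}$ rotated through the angle $\omega t$. Hence
\begin{equation}\label{eqn:same}
x(0)=\xi(0)\quad\mbox{and}\quad |x(t)|_{\setS}=|\xi(t)|_{\setS}
\end{equation}
for every closed set $\setS\subset\Real^{2m}$ that is invariant under
simultaneous rotation of the $m$ components.

\section{Average array}\label{sec:average}

We begin by computing the average array $\dot\eta=\av{g(\eta,\varphi)}$.
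For $s\geq 0$ define
\[
\kappa(s):=\av{F(s\cos\varphi)\cos\varphi}\,,\qquad
\kappa_{ij}(s):=\av{\gamma_{ij}(s\cos\varphi)\cos\varphi}\,.
\]
By (G), $\kappa_{ij}(s)>0$ for $s>0$ if $(i,j)$ is an edge, and
$\kappa_{ij}\equiv 0$ otherwise.

\begin{lemma}\label{lem:average}
The average array is
\begin{equation}\label{eqn:avg}
\dot\eta_{i}=-\kappa(|\eta_{i}|)\frac{\eta_{i}}{|\eta_{i}|}
+\sum_{j\neq i}\kappa_{ij}(|\eta_{j}-\eta_{i}|)
\frac{\eta_{j}-\eta_{i}}{|\eta_{j}-\eta_{i}|}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ be continuous and $v=su(\theta)$. Since
$u(\theta+\varphi)=u(\theta)\cos\varphi+u'(\theta)\sin\varphi$ and
$h(s\cos\varphi)\sin\varphi$ is odd in $\varphi$, shifting $\varphi$ by
$\theta$ gives
\[
\av{h(u\cdot v)\,u}=\av{h(s\cos\varphi)\cos\varphi}\,u(\theta)\,.
\]
The coupling terms are the case $h=\gamma_{ij}$, because $u'$ is a shift of
$u$. The damping term is the case $h=F$, because integration by parts gives
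$\av{f(u\cdot v)(u'\cdot v)\,u'}=\av{F(u\cdot v)\,u}$.
\end{proof}

\begin{claim}\label{clm:sign}
There is $\rho>0$ such that $\kappa(s)$ has the sign of $s-\rho$ for all
$s>0$.
\end{claim}

\begin{proof}
As $F$ is odd,
$\frac{\pi}{2}\kappa(s)=\int_{0}^{\pi/2}F(s\cos\varphi)\cos\varphi\,d\varphi$,
which is negative for $0<s\leq s_{0}$. For $s>s_{0}$, split $F$ into its
positive and negative parts and substitute $\sigma=s\cos\varphi$ in the
latter:
\[
\frac{\pi}{2}\kappa(s)
=\int_{0}^{\pi/2}F(s\cos\varphi)^{+}\cos\varphi\,d\varphi
-\int_{0}^{s_{0}}\frac{|F(\sigma)|\,\sigma}{s\sqrt{s^{2}-\sigma^{2}}}\,d\sigma\,.
\]
By (L2) the first integral is nondecreasing in $s$ and tends to infinity.
The second is strictly decreasing. So on $[s_{0},\infty)$ the continuous
function $\kappa$ increases strictly from a negative value to infinity.
\end{proof}

Call a disk $\C\subset\Real^{2}$ with center $c$ {\em trapping} if the first
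term of \eqref{eqn:avg} never points out of it, that is, if
\begin{equation}\label{eqn:trap}
\kappa(|v|)\,v\cdot(v-c)\geq 0\qquad\forall v\in\partial\C\,.
\end{equation}

\begin{lemma}\label{lem:disk}
Let $\C$ be a trapping disk. A solution of \eqref{eqn:avg} with
$\eta(0)\in\C^{m}$ stays in $\C^{m}$ for all $t\geq 0$. Moreover, if $t>0$
and $v:=\eta_{i}(t)\in\partial\C$, then equality holds in \eqref{eqn:trap}
at $v$, and $\eta_{j}(t)=v$ for every $j$ reachable from $i$.
\end{lemma}

\begin{proof}
Suppose $\eta\in\C^{m}$ and $\eta_{i}\in\partial\C$. Expanding
$|\eta_{j}-c|^{2}\leq|\eta_{i}-c|^{2}$ gives
$2(\eta_{i}-c)\cdot(\eta_{j}-\eta_{i})\leq-|\eta_{j}-\eta_{i}|^{2}$.
Therefore
\begin{equation}\label{eqn:key}
\frac{d}{dt}|\eta_{i}-c|^{2}\leq
-2\kappa(|\eta_{i}|)\frac{\eta_{i}}{|\eta_{i}|}\cdot(\eta_{i}-c)
-\sum_{j\neq i}\kappa_{ij}(|\eta_{j}-\eta_{i}|)\,|\eta_{j}-\eta_{i}|\,,
\end{equation}
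and no term on the right is positive. If $\epsilon(c-\eta_{i})$ with
$\epsilon>0$ is added to each equation \eqref{eqn:avg}, this derivative
becomes strictly negative, so solutions cannot leave $\C^{m}$. By
continuous dependence on $\epsilon$ the same is true for $\epsilon=0$. In
particular, the solution exists for all $t\geq 0$.

If $\eta_{i}(t)\in\partial\C$ with $t>0$, then $|\eta_{i}(\cdot)-c|^{2}$ has
an interior maximum at $t$. Its derivative vanishes there, and hence so
does every term on the right of \eqref{eqn:key}. This gives equality in
\eqref{eqn:trap}, and $\eta_{j}(t)=\eta_{i}(t)$ for every edge $(i,j)$. Each
such $\eta_{j}(t)$ is again on $\partial\C$, so the conclusion propagates
along paths.
\end{proof}

The two sets of interest are
\[
\B:=\{\eta:|\eta_{i}|\leq\rho\ \mbox{for all}\ i\}\,,\qquad
\R:=\{\eta:\eta_{1}=\cdots=\eta_{m},\ |\eta_{1}|=\rho\}\,.
\]
They are the zero sets of the continuous nonnegative functions
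\[
V_{\B}(\eta):=\max_{i}\,(|\eta_{i}|-\rho)^{+}\,,\qquad
V_{\R}(\eta):=\min_{|z|=\rho}\,\max_{i}\,\psi(\eta_{i},z)\,,
\]
where, for $|z|=\rho$,
\[
\psi(v,z):=\frac{|v-z|^{2}}{|v|^{2}+\rho^{2}}
=1-\frac{2\,v\cdot z}{|v|^{2}+\rho^{2}}\,.
\]
For $0<a<1$ and $c:=z/(1-a)$ we have
\begin{equation}\label{eqn:ortho}
\psi(v,z)\leq a\iff |v|^{2}+\rho^{2}\leq 2\,v\cdot c
\iff |v-c|^{2}\leq|c|^{2}-\rho^{2}\,,
\end{equation}
and likewise with equalities. Thus \eqref{eqn:ortho} describes a disk that
misses the origin and is orthogonal to the circle $|v|=\rho$; see
Fig.~\ref{fig:disk}. Its points satisfy $|v|\leq 2|c|=2\rho/(1-a)$, so the
set $\{V_{\R}\leq a\}$ is compact.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9,>=stealth]
\filldraw[fill=black!8] (2.5,0) circle (2);
\draw[dashed] (0,0) circle (1.5);
\draw[dotted] (1.5,2)--(0,0)--(1.5,-2);
\fill (0,0) circle (1.3pt) node[left] {$0$};
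\fill (1.5,0) circle (1.3pt) node[right] {$z$};
\fill (2.5,0) circle (1.3pt) node[right] {$c$};
\foreach \k in {1,-1}{
  \begin{scope}[yscale=\k]
  \fill (0.9,1.2) circle (1.3pt);
  \draw[->] (0.62,0.68)--(0.86,0.94);
  \draw[->] (2.5,2)--(2.11,1.69);
  \draw[->] (3.7,1.6)--(3.24,1.40);
  \end{scope}}
\draw[->] (0.5,0)--(0.95,0);
\draw[->] (4.5,0)--(4,0);
\node at (-1.9,1.3) {$|v|=\rho$};
\end{tikzpicture}
\caption{The disk \eqref{eqn:ortho}. The averaged damping (arrows) is radial
and changes sign exactly where rays from the origin are tangent to the
disk.}\label{fig:disk}
\end{figure}

\begin{theorem}\label{thm:B}
For system~\eqref{eqn:avg}, $V_{\B}$ drops at every level $a>0$.
\end{theorem}

\begin{proof}
By Claim~\ref{clm:sign} the disk $|v|\leq\rho+a$ satisfies \eqref{eqn:trap}
with strict inequality. By Lemma~\ref{lem:disk}, if all states start in
this disk, they are in its interior for all $t>0$.
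\end{proof}

\begin{theorem}\label{thm:R}
For system~\eqref{eqn:avg} with a connected interconnection, $V_{\R}$ drops
at every level $a\in(0,1)$.
\end{theorem}

\begin{proof}
If $V_{\R}(\eta(0))\leq a$, then for some $z$ all $\eta_{i}(0)$ lie in the
disk \eqref{eqn:ortho}. On its boundary $v\neq 0$ and
\[
2\,v\cdot(v-c)=|v|^{2}-\rho^{2}\,,
\]
which by Claim~\ref{clm:sign} has the sign of $\kappa(|v|)$. So the disk is
trapping, with equality in \eqref{eqn:trap} only where $|v|=\rho$.

Fix $t>0$, let $l$ be a root, and put $w:=\eta_{l}(t)$. By
Lemma~\ref{lem:disk}, $\psi(\eta_{i}(t),z)\leq a$ for every $i$, and
equality forces $\eta_{i}(t)=w$ and $|w|=\rho$. If equality holds for no
$i$, we are done. Otherwise $w$ lies on the same circle as $z$, and
$w\neq z$ because $a>0$. Move $z$ slightly along this circle so that
$|w-z|$ decreases. Then $\psi(w,z)$ falls below $a$, and the strict
inequalities persist. Hence $V_{\R}(\eta(t))<a$.
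\end{proof}

\section{Synchronization of Lienard oscillators}\label{sec:sync}

\begin{definition}\label{def:pas}
For a system with parameter $\omega$ and solutions $x(\cdot)$, a closed set
$\setS$ is {\em practically asymptotically stable from} a set $\K$ if for
each $\delta>0$ there are $\omega^{*},\varepsilon,r,T>0$ such that, for all
$\omega\geq\omega^{*}$,
\begin{itemize}
\item[(a)] $|x(0)|_{\setS}\leq\varepsilon$ implies
$|x(t)|_{\setS}\leq\delta$ for all $t\geq 0$;
\item[(b)] $x(0)\in\K$ implies $|x(t)|_{\setS}\leq r$ for all $t\geq 0$;
\item[(c)] $x(0)\in\K$ implies $|x(t)|_{\setS}\leq\delta$ for all $t\geq T$.
\end{itemize}
If this holds with $\K=\{x:|x|_{\setS}\leq\Delta\}$ for every $\Delta>0$,
then $\setS$ is {\em semiglobally practically asymptotically stable}.
\end{definition}

The next lemma says that a strict drop survives the error made by
averaging.

\begin{lemma}\label{lem:transfer}
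Let $g:\Real^{n}\times\Real\to\Real^{n}$ be locally Lipschitz and
$2\pi$-periodic in its second argument, with average $\bar g$. Let
$V:\Real^{n}\to[0,\infty)$ be continuous, with nonempty zero set $\setS$.
Suppose that $b>0$, that $\K:=\{V\leq b\}$ is compact, and that $V$ drops
at every level in $(0,b]$ for $\dot\eta=\bar g(\eta)$. Then $\setS$ is
practically asymptotically stable from $\K$ for $\dot x=g(x,\omega t)$.
\end{lemma}

\begin{proof}
Let $M$ be a bound and $L$ a Lipschitz constant for the maps
$g(\cdot,\varphi)$, and hence for $\bar g$, on the compact set
$\K_{1}:=\{x:|x|_{\K}\leq 1\}$. Put $\tau:=2\pi/\omega$. Suppose
$x(k)\in\K$ for an integer $k\geq 0$, and let $\eta$ solve the average
system with $\eta(k)=x(k)$. Then $\eta$ stays in $\K$.

Consider the integral of $g(\eta(s),\omega s)-\bar g(\eta(s))$. Over an
interval of length $\tau$ it would vanish if $\eta$ were constant. Since
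$\eta$ moves by at most $M\tau$, its norm is at most $2LM\tau^{2}$. Over a
shorter interval its norm is at most $2M\tau$. So for $t\in[k,k+1]$, as
long as $x$ remains in $\K_{1}$,
\[
|x(t)-\eta(t)|\leq 2M(L+1)\tau+L\int_{k}^{t}|x(s)-\eta(s)|\,ds\,,
\]
and Gronwall's inequality yields
\begin{equation}\label{eqn:close}
|x(t)-\eta(t)|\leq 2M(L+1)e^{L}\tau\,.
\end{equation}
Given $\delta>0$, take $\omega^{*}$ so large that this bound is less than
$\min\{1,\delta/2\}$ for $\omega\geq\omega^{*}$. Then $x$ cannot reach the
boundary of $\K_{1}$, and \eqref{eqn:close} holds on all of $[k,k+1]$.

By compactness choose $a\in(0,b]$ and then $\varepsilon>0$ such that
\[
|y|_{\setS}\leq\varepsilon\implies V(y)\leq a
\implies|y|_{\setS}\leq\delta/2\,.
\]
Let $\Phi$ be the time-one map of the average system. The continuous
function $\max\{V(y),a\}-V(\Phi(y))$ is positive on $\K$, since $V$ drops
at level $\max\{V(y),a\}$. Let $2\mu>0$ be its minimum. By
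\eqref{eqn:close} and the uniform continuity of $V$ on $\K_{1}$, we can
enlarge $\omega^{*}$ so that for $\omega\geq\omega^{*}$
\[
x(k)\in\K\implies V(x(k+1))\leq\max\{V(x(k)),a\}-\mu\,.
\]
Now let $x(0)\in\K$. Then every $x(k)$ is in $\K$, so $x(t)$ stays within
$\delta/2$ of $\K$, which gives (b). Furthermore $V(x(k))$ loses at least
$\mu$ per step until it is at most $a$, and it never exceeds $a$
afterwards. Thus $V(x(k))\leq a$ for all $k\geq T:=\lceil b/\mu\rceil$, and
for all $k\geq 0$ if $|x(0)|_{\setS}\leq\varepsilon$. For any such $k$ and
$t\in[k,k+1]$ we have $V(\eta(t))\leq a$, whence
$|x(t)|_{\setS}\leq\delta/2+\delta/2$. This gives (c) and (a).
\end{proof}

We can now prove the main theorem of \cite{tuna10}.

\begin{theorem}[Tuna]\label{thm:main}
Let $f$ be locally Lipschitz and satisfy {\em (L1)} and {\em (L2)}, and let
$\{\gamma_{ij}\}$ be an interconnection. The following hold both for
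array~\eqref{eqn:array} and for system~\eqref{eqn:rot}.
\begin{itemize}
\item[(i)] $\B$ is semiglobally practically asymptotically stable.
\item[(ii)] If the interconnection is connected, then $\R$ is practically
asymptotically stable from $\D^{m}$ for every compact convex set
$\D\subset\Real^{2}$ with $0\notin\D$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eqn:same} it suffices to treat \eqref{eqn:rot}. For (i), the
compact set $\{V_{\B}\leq\Delta\}$ contains $\{x:|x|_{\B}\leq\Delta\}$.
Apply Theorem~\ref{thm:B} and Lemma~\ref{lem:transfer} with $b=\Delta$.

For (ii), separating $\D$ from the origin gives $z$ with $|z|=\rho$ and
$v\cdot z>0$ for all $v\in\D$. Then $\psi(\cdot,z)<1$ on the compact set
$\D$, so $\D^{m}\subset\{V_{\R}\leq b\}$ for some $b\in(0,1)$. Apply
Theorem~\ref{thm:R} and Lemma~\ref{lem:transfer}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorems~3--5 of \cite{tuna10}. The
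constant $\rho$ is the same, since the average array is the same. In that
paper $\varepsilon$, $r$, and $T$ are allowed to depend on $\omega$, and
the semiglobal property is stated for an arbitrary initial time. The latter
makes no difference, because \eqref{eqn:array} is autonomous and the
distances in \eqref{eqn:same} agree at all times.
\end{remark}

\begin{remark}
Theorems~1 and 2 of \cite{tuna10}, on the average array, follow too.
Lemma~\ref{lem:transfer} applied to $g=\bar g$ shows for \eqref{eqn:avg}
that $\B$ is globally asymptotically stable and, in the connected case,
that $\R$ is stable and attracts every solution whose initial convex hull
misses the origin. Such a solution converges to a single point of $\R$.
Indeed, for each $a\in(0,1)$ its components are eventually trapped in one
disk \eqref{eqn:ortho}, and the radius of that disk tends to zero with $a$.
\end{remark}

\section{Synchronization of harmonic oscillators}\label{sec:harmonic}

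Now let $f\equiv 0$. Lemmas~\ref{lem:average} and \ref{lem:disk} did not
use (L1) or (L2), so they remain valid. Since $\kappa\equiv 0$, every disk
is trapping. With $\A:=\{\eta:\eta_{1}=\cdots=\eta_{m}\}$ we recover
\cite[Thms.~7 and 8]{tuna10}; see also \cite{tuna09}.

\begin{theorem}[Tuna]\label{thm:A}
If $f\equiv 0$ and the interconnection is connected, then $\A$ is
semiglobally practically asymptotically stable for \eqref{eqn:array} and
for \eqref{eqn:rot}.
\end{theorem}

\begin{proof}
Let $V_{\A}(\eta):=\min_{c\in\Real^{2}}\max_{i}|\eta_{i}-c|$. Suppose the
states of \eqref{eqn:avg} start in a disk of radius $a>0$. By
Lemma~\ref{lem:disk}, at any time $t>0$ they are still in it, and they can
touch its boundary only at the position of a root. If they do, moving the
center slightly toward that position puts them all in the interior. So
$V_{\A}$ drops at every level $a>0$.

Let $P$ be the orthogonal projection onto $\A^{\perp}$. Both
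$g(x,\varphi)$ and $V_{\A}(x)$ depend on $x$ only through $y:=Px$. Hence
$\dot y=Pg(y,\omega t)$, and the solutions of the average of this system
are the projections of those of \eqref{eqn:avg}. On $\A^{\perp}$ the
function $V_{\A}$ is a norm with $V_{\A}(y)\leq|y|$, so
Lemma~\ref{lem:transfer} applies there with $\setS=\{0\}$ and $b=\Delta$.
Since $y$ is bounded, so is $\dot x=g(y,\omega t)$, and $x$ exists for all
$t\geq 0$. The result follows from $|y|=|x|_{\A}=|\xi|_{\A}$.
\end{proof}

\section{Conclusion}

The theorems of \cite{tuna10} follow from one boundary inequality,
\eqref{eqn:key}, applied to three families of disks. Disks centered at the
origin bound the magnitudes. For connected arrays at high frequency, disks
orthogonal to the circle of radius $\rho$ give practical synchronization of
Lienard oscillators started in a compact convex set that misses the origin,
and arbitrary disks give it semiglobally for harmonic oscillators. As in
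the original proof, the frequency threshold comes from compactness and is
not explicit.

\end{document}
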